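# MINIMAX ESTIMATION OF THE FISHER INFORMATION IN THE LEARNING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Fisher information of an unknown family at one parameter point from $n$ independent parameter–observation pairs. Near that point the $k$-dimensional parameter has an unknown density, bounded above and below, and the likelihood ratios lie in a Hölder ball of order $\beta>1$ in the parameter. Put $\rho=(\beta-1)/(2\beta+k)$. For $S$ possible outcomes, the minimax error has the order $\min\{1,\,n^{-\rho}+S/(n\log n)\}$. For arbitrary laws on a $d$-dimensional cube with an $\alpha$-Hölder score, it has the order $n^{-\rho}+(n\log n)^{-2\alpha/d}$ whenever $2\alpha/d\ne\rho$.

## TABLE OF CONTENTS

INTRODUCTION

1. The model and three lemmas
2. The estimation of the score
3. Estimation of the information
4. The minimax rates
5. References

## INTRODUCTION

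Nonparametric estimation of the Fisher information began with the location parameter, in the work of Bhattacharya (1967) and of Csáki and Vincze (1975). Cao et al. (2021) and Kotekal (2025) give recent error bounds for that case.

Winzer (1980) passed to a general parameter by means of the *learning model*. One observes independent pairs $(X_i,\theta_i)$, with neither the family $f(x\mid\theta)$ nor the prior known, and seeks
$$I(\theta_0)=\int \frac{\nabla_\theta f(x\mid\theta_0)\,\nabla_\theta f(x\mid\theta_0)^T}{f(x\mid\theta_0)}\,dx .$$
For real $x$ and $\theta$ she proved the consistency of an estimator based on $N=o(n^{1/4})$ cells in $x$ and a shrinking window about $\theta_0$.

The question has returned with models that can be simulated but not written down. Berisha and Hero (2015) estimate the information through divergences. Coulton and Wandelt (2023) reduce its Monte Carlo bias when the form of the likelihood is given. Kasatkin et al. (2024) recover it from a classifier, and Shi and Rojas (2026) treat processes with memory. To our knowledge, the best attainable accuracy in the learning model has not been determined.

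We determine it under the following assumptions. Near $\theta_0\in\mathbb R^k$, the prior density is bounded above and below, and the likelihood ratios lie in a fixed Hölder ball of order $\beta>1$ in $\theta$. In particular, the score is bounded. With $\rho=(\beta-1)/(2\beta+k)$, we prove:

a) If $X$ takes $S\ge2$ values, with arbitrary probabilities, the minimax error has the order
$$\min\Big\{1,\ n^{-\rho}+\frac{S}{n\log n}\Big\}.$$
Uniformly consistent estimation is therefore possible exactly when $S=o(n\log n)$.

b) If $X$ has an arbitrary law on $[0,1]^d$ and the score at $\theta_0$ lies in a Hölder ball of any order $\alpha>0$ in $x$, the minimax error has the order
$$n^{-\rho}+(n\log n)^{-2\alpha/d},$$
provided $2\alpha/d\neq\rho$. For $2\alpha/d=\rho$ we obtain only the exponent: the error is $n^{-\rho+o(1)}$.

c) In the setting of b), when $2\alpha/d<\rho$, no estimator confined to a shrinking window about $\theta_0$ attains the minimax rate.

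The term $n^{-\rho}$ is already the rate for a coin, and it comes from a window containing a vanishing fraction of the sample. One might expect the complexity of $X$ to be paid for out of that fraction. Instead the two costs add, and the second is charged to the whole sample, with a logarithmic gain. For instance, $n^{1-\rho}\log n$ outcomes are no harder than two.

The estimator, which uses the smoothness constants, builds a nearly unbiased estimate of the score from successively smaller corrections. Small corrections need little relative accuracy in $\theta$, so they can be processed with wide windows. Those windows hold enough data to resolve fine detail in $x$.

Several ingredients are borrowed.

- The gain from $n$ to $n\log n$ is known from entropy estimation: Valiant and Valiant (2011), Jiao et al. (2015), Wu and Yang (2016), Han et al. (2020). Our second lower bound follows the moment-matching method of Wu and Yang.
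- Kong and Valiant (2018) estimate explained variance through polynomials in an unknown covariance matrix.
- The use of two independent copies of an estimate is the double cross-fitting of Newey and Robins (2018).
- Matching the accuracy of a term to its size is the principle of multilevel Monte Carlo (Giles 2008) and of the truncated expansions of Robins et al. (2008).

Aronow and Lopatto (2026) study a related effect of unknown rough designs in variance estimation.

## 1. THE MODEL AND THREE LEMMAS

For $a>0$, let $\|f\|_a$ be the largest of the sup norms of the partial derivatives of $f$ of orders $0,\dots,\lceil a\rceil-1$ and of the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of the highest order.

Take $\theta_0=0$ and $U=[-1,1]^k$, and fix $\beta>1$ and $L\ge2^k$. The pairs $(X_i,\theta_i)$ are independent, $\theta_i$ has density $\phi$, and $X_i$ has law $P_\theta$ given $\theta_i=\theta$. Write $\mu=P_0$. We assume:

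**(A)** $1/L\le\phi\le L$ on $U$.

**(B)** For $\theta\in U$, $P_\theta(dx)=r(x,\theta)\mu(dx)$, where $r(x,0)=1$ and $\|r(x,\cdot)\|_\beta\le L$ for every $x$.

The score is $\nabla_\theta r(x,0)$, and the information $I$ is its second moment matrix under $\mu$. Put
$$\kappa=\frac{k+2}{\beta-1},\qquad \kappa_0=\frac k\beta .$$
Then $\kappa_0<\kappa$ and $1/\rho=2+\kappa$.

By polarization it suffices to estimate, for a fixed unit vector $e$,
$$Q=\int s^2\,d\mu,\qquad s(x)=e^T\nabla_\theta r(x,0).$$
Estimates are truncated to $[0,kL^2]$, so events of probability $O(1/n)$ may be ignored. Randomization is harmless because the loss is convex. Throughout, $n$ is large, and $c,C$ are positive constants depending only on the fixed constants in the hypotheses.

Our rates change by a bounded factor when $n$ is replaced by $7n$. In Sections 1–3 we may therefore use the following independent samples:

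- three *pilot samples* of size $n$;
- a *final sample* of Poisson size with mean $n$;
- $\lceil\log n\rceil$ *batches* of Poisson size with mean $m=n/\lceil\log n\rceil$.

The first lemma is a form of local polynomial fitting.

**LEMMA 1.1.** For $n^{-1/(2\beta+k)}\le h\le1$, the first pilot sample yields functions $K_h,K_h'$ vanishing outside $hU$, with $|K_h|\le Ch^{-k}$ and $|K'_h|\le Ch^{-k-1}$, such that for all $x$
$$\Big|\int K_h\,r(x,\cdot)\,\phi\,d\theta-1\Big|+h\Big|\int K'_h\,r(x,\cdot)\,\phi\,d\theta-s(x)\Big|\le Ch^\beta Y_h .$$
Here $Y_h\ge1$ and $E(Y_h-1)^j\le C_j(nh^{2\beta+k})^{-j/2}$ for every $j\ge2$.

**PROOF.** Let $\pi$ be the vector of monomials of degree less than $\beta$. By (A), the matrix
$$\Omega=h^{-k}\int_{hU}\pi(\theta/h)\pi(\theta/h)^T\phi(\theta)\,d\theta$$
has its spectrum in a known interval $[c,C]$. Let $\hat\Omega$ be its empirical version and put $Y_h=1+h^{-\beta}\|\hat\Omega-\Omega\|$. Since $nh^k\ge1$, Rosenthal's inequality gives the moment bound.

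Replace $\hat\Omega$ by the identity if its least eigenvalue is below $c/2$. In either case $\|\hat\Omega^{-1}\|\le C$ and $\|\hat\Omega^{-1}\Omega-\mathrm{Id}\|\le Ch^\beta Y_h$.

Consider the vector $h^{-k}\hat\Omega^{-1}\pi(\theta/h)1_{hU}(\theta)$. Let $K_h$ be its coordinate of degree zero. Let $hK'_h$ be the inner product of $e$ with its coordinates of degree one. Taylor's formula gives $r(x,hu)=\pi(u)^Ta(x)+O(h^\beta)$ with $a(x)$ bounded, and the corresponding components of $a(x)$ are $1$ and $hs(x)$. The assertion follows. ∎

A *dictionary* is a map $\Phi$ from the sample space to $\mathbb R^D$ with $|\Phi|\le1$ and $D\le n^2$. It comes with a partition of the sample space into *blocks* $\mathcal X_j$ and a partition of the coordinates into groups, such that on $\mathcal X_j$ only the $j$-th group can be nonzero.

For $g\in\mathbb R^D$ write $g(x)=g^T\Phi(x)$. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and put
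$$G=\int\Phi\Phi^Td\mu,\qquad b=\int\Phi s\,d\mu,\qquad H_\lambda=(G+\lambda)^{1/2}.$$
We shall often use
$$|H_\lambda^{-1}\Phi(x)|^2\le\frac1\lambda,\qquad \|g\|_\mu\le|H_\lambda g|,\qquad\Big|H_\lambda^{-1}\int\Phi f\,d\mu\Big|\le\|f\|_\mu. \tag{1.1}$$

From a batch we form estimates of *accuracy* $\eta$:
$$\hat G(\eta)=\frac1m\sum_iK_h(\theta_i)\Phi(X_i)\Phi(X_i)^T,\qquad h=\eta^{1/\beta},$$
$$\hat b(\eta)=\frac1m\sum_iK'_h(\theta_i)\Phi(X_i),\qquad h=\eta^{1/(\beta-1)}.$$
The quantity $nh^{2\beta+k}$ equals $n\eta^{2+\kappa_0}$ in the first case and $n\eta^{2+\kappa}$ in the second.

Moments are taken conditionally on the pilot samples unless we say otherwise. By Lemma 1.1 the means are
$$\begin{aligned}G(\eta)&=\int\Phi\Phi^Ta_\eta\,d\mu,&|a_\eta-1|&\le C\eta Y_h,\\ b(\eta)&=\int\Phi s_\eta\,d\mu,&|s_\eta-s|&\le C\eta Y_h.\end{aligned}\tag{1.2}$$
The variance formula for Poisson sums gives
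$$\operatorname{Cov}\hat b(\eta)\preceq\frac{C\eta^{-\kappa}}mG,\qquad\operatorname{Cov}\big(\hat G(\eta)g\big)\preceq\frac{C\eta^{-\kappa_0}}m\int g(x)^2\Phi\Phi^Td\mu.\tag{1.3}$$
For the final sample, $m$ is replaced by $n$.

For a random vector $\xi$ and a random matrix $M$ define
$$\sigma(\xi)^2=\|E\xi\xi^T\|,\qquad v(\xi)^2=E|\xi|^2,\qquad [M]^2=\max\{\|EMM^T\|,\|EM^TM\|\}.$$
All three are norms, and $v^2\le D\sigma^2$. If $M$ is independent of $\xi$ and of $M'$, conditioning gives
$$\sigma(M\xi)\le[M]\sigma(\xi),\qquad v(M\xi)\le[M]v(\xi),\qquad[MM']\le[M][M'].\tag{1.4}$$
From (1.1) and (1.3), for $\lambda\le\lambda'$,
$$\big[H_\lambda^{-1}(\hat G(\eta)-G(\eta))H_{\lambda'}^{-1}\big]^2\le\frac{C\eta^{-\kappa_0}}{m\lambda}.\tag{1.5}$$

The next lemma inverts $G+\lambda$ in the mean, even when $\lambda$ is too small for an empirical matrix to approximate it.

**LEMMA 1.2.** Let $p$ be a sufficiently small constant, and suppose $Y_h\le2$ for $h=p^{1/\beta}$. There is $\lambda_*=C_p(\log n)/n$, with $m\lambda_*\ge p^{-\kappa_0}$, for which the following holds with probability $1-O(1/n)$ over the second pilot sample.

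For every $\lambda>0$ there is a block diagonal statistic $\hat R$, with independent blocks, whose mean $R$ satisfies
$$\|\mathrm{Id}-H_\lambda RH_\lambda\|\le Cp.\tag{1.6}$$
If $\lambda\ge\lambda_*$, then $\hat R=R$. If $\lambda<\lambda_*$, then $\hat R$ uses $\ell\le C_p\sqrt{\lambda_*/\lambda}$ batches and $[H_\lambda\hat RH_\lambda]\le C^\ell$. The constant $C$ does not depend on $p$.

**PROOF.** We use the matrix Bernstein inequality (Tropp 2012). For independent centred symmetric $D\times D$ matrices with $\|M_i\|\le a$ and $\|\sum EM_i^2\|\le a'$, it states that
$$P\Big(\Big\|\sum M_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2a'+2ax/3}\Big).$$

Compute $\tilde G$ like $\hat G(p)$, but from the second pilot sample and with divisor $n$. Apply the inequality to $H_{\lambda_*}^{-1}(\tilde G-G(p))H_{\lambda_*}^{-1}$, with $a,a'\le Cp^{-\kappa_0}/(n\lambda_*)$ and $x=p$. For large $C_p$ we obtain, with the stated probability and using (1.2),
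$$\|H_\lambda^{-1}(\tilde G-G)H_\lambda^{-1}\|\le Cp\le\tfrac12\qquad(\lambda\ge\lambda_*).$$
For these $\lambda$ take $R=(\tilde G+\lambda)^{-1}$.

For $\lambda<\lambda_*$ put
$$\tilde H=(\tilde G+\lambda_*)^{1/2},\qquad W=\tfrac14\tilde H^{-1}(G(p)+\lambda)\tilde H^{-1}.$$
The matrices $\tilde H^2$ and $G(p)+\lambda$ are within a factor $2$ of $G+\lambda_*$ and $G+\lambda$ respectively. Hence the spectrum of $W$ lies in $[y,1]$, where $y=\lambda/(16\lambda_*)$.

With $\mathsf T_\ell$ the Chebyshev polynomial, let
$$F(x)=\mathsf T_\ell\Big(\frac{1+y-2x}{1-y}\Big)\Big/\mathsf T_\ell\Big(\frac{1+y}{1-y}\Big).$$
Then $F(0)=1$, and $|F|\le2\exp(-2\ell\sqrt y)\le p$ on $[y,1]$ for an $\ell$ of the stated size. The absolute values of the coefficients of $F_1(x)=(1-F(x))/x$ sum to at most $C^\ell$.

The matrix $R=\frac14\tilde H^{-1}F_1(W)\tilde H^{-1}$ lies between $(1-p)(G(p)+\lambda)^{-1}$ and $(1+p)(G(p)+\lambda)^{-1}$. With (1.2) this gives (1.6).

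Define $\hat R$ by replacing each power $W^j$ by $\hat W_1\cdots\hat W_j$, where $\hat W_i$ uses $\hat G(p)$ from the $i$-th batch in place of $G(p)$. Then $E\hat R=R$. By (1.5), $[\hat W_i]\le C$, and $\|H_\lambda\tilde H^{-1}\|\le\sqrt2$, so (1.4) gives the norm bound. The blocks are independent because a Poisson process has independent restrictions to disjoint sets. ∎

To make the blocks light, attach to each $X_i$ an independent uniform variable on $[0,1]$. This preserves (A), (B) and $Q$. We keep the letter $\mu$ for the product measure.

**LEMMA 1.3.** Given a partition of the sample space into $N\le n^2$ sets, the third pilot sample yields a refinement along the uniform coordinate into at most $2N$ blocks. With probability $1-O(1/n)$, all of them have mass at most $C(1/N+(\log n)/n)$.

**PROOF.** If a set of mass $\mu_j$ contains $n_j$ pilot observations, cut it into $1+\lfloor Nn_j/n\rfloor$ equal parts. This gives at most $2N$ blocks.

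Since $r\ge1/2$ on a fixed neighbourhood of $0$, we have $En_j\ge cn\mu_j$. By Chernoff's bound, with the stated probability $n_j\ge cn\mu_j/2$ for all sets with $\mu_j\ge C(\log n)/n$. The parts of these sets have mass at most $C/N$. ∎

## 2. THE ESTIMATION OF THE SCORE

The quality of the dictionary on the block $\mathcal X_j$ is measured by
$$A_j(\lambda)=\inf_g\Big\{\int_{\mathcal X_j}(s(x)-g(x))^2d\mu+\lambda|g|^2\Big\}.$$
Fix $\nu\in(0,1]$. We work under the following hypothesis, in which $\varepsilon$ is the intended error for $Q$.

**(H)** The known numbers $\varepsilon,\tau$ satisfy $n^{-\rho}\le\varepsilon\le1$ and $\tau\ge1/(n\log n)$. There are $w_j$ with $\mu(\mathcal X_j)\le w_j\le w$ and $\sum_jw_j\le C$ such that
$$A_j(\lambda)\le Cw_j\,\varepsilon\,(\lambda/\tau)^\nu\qquad\text{for all }\lambda\ge\tau .$$

*Constants.* Fix a small $\zeta>0$. Put $q=\exp(-1/\zeta)$ and $p=c_0q$, where $c_0\le1/2$ is a small constant, independent of $\zeta$, chosen in the proof below. Let $T\ge1$ be the least integer with $q^{2T}\le\varepsilon$. Then $q^{2T}\ge q^2\varepsilon$ and $T\le1+\zeta\log n$. For a constant $\Lambda\ge1$ set
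$$\lambda_t=\Lambda\tau q^{-2(T-t)/\nu},\qquad H_t=H_{\lambda_t}\qquad(0\le t\le T).$$

Let $\hat R_t$ be the statistic of Lemma 1.2 for $\lambda_t$, using $\ell_t$ batches. Call $t$ *late* if $\lambda_t<\lambda_*$. Only $O(\log\log n)$ indices are late, and summing a geometric series gives $\sum\ell_t\le C_p\Lambda^{-1/2}\log n$. Choose $\Lambda$ so that $\sum\ell_t\le\zeta\log n$.

Constants $C'$ may depend on $\zeta$ and $\Lambda$, while constants $C$ may not. We write $x\lesssim y$ for $x\le C'n^{C\zeta}y$. Thus $C^T$ and fixed powers of $\log n$ are $\lesssim1$, and so is $1/(n\lambda_t)$.

*The pilot event.* We shall use $\hat G(p^j)$ for $0\le j\le2T$ and $\hat b(p^j)$ for $1\le j\le T$. We have $p^{2T}\ge n^{-\rho-C\zeta}/C'$ and $\rho(2+\kappa_0)<1=\rho(2+\kappa)$. So for small $\zeta$, all these estimates have $nh^{2\beta+k}\ge n^c$. By Lemma 1.1 they all have $Y_h\le2$ with probability $1-O(1/n)$. We work on this event and on that of Lemma 1.2.

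*The estimator.* For $t=1,\dots,T$ define
$$u_t=\hat R_t\,y_t,\qquad y_t=\hat b(p^t)-\sum_{i=1}^{t-1}\big(\hat G(p^{t-i+1})+\lambda_t\big)u_i.\tag{2.1}$$
Each $y_t$ uses one new batch, and each $\hat R_t$ uses its own batches. The score is estimated by $u_1+\dots+u_T$. Note that the early, large corrections are processed with narrow windows and the recent, small ones with wide windows.

Write $\bar u_t=Eu_t$, $\bar y_t=Ey_t$, $\bar g_t=\bar u_1+\dots+\bar u_t$, and
$$B_t=wq^{2t}/\lambda_t .$$

**THEOREM 2.1.** Assume (A), (B), (H). On the pilot event:

a) The means satisfy
$$\|s-\bar g_T\|_\mu^2\le C'\varepsilon,\qquad|H_t\bar u_t|\le C'q^t,\qquad\sup_x\bar u_t(x)^2\le C'B_t.\tag{2.2}$$

b) There is a decomposition $u_t-\bar u_t=\sum_{i=0}^t\xi_{ti}$ with
$$\sigma(H_t\xi_{t0})^2\lesssim q^{-\kappa t}/n,\tag{2.3}$$
and, for $1\le i\le t$,
$$\sigma(H_t\xi_{ti})^2\lesssim q^{-\kappa_0(t-i)}\frac{B_i}n,\qquad v(H_t\xi_{ti})^2\lesssim q^{-\kappa_0(t-i)}\frac{q^{2i}}{n\lambda_t}.\tag{2.4}$$

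**PROOF.** a) All matrices are block diagonal. We first restrict vectors, matrices and integrals to one block $j$.

By (H), $A_j(\lambda_t)\le C'w_jq^{2t}$. For $g_t^*=H_t^{-2}b$ and every $g$, completing the square gives
$$\|s-g\|_\mu^2+\lambda_t|g|^2=A_j(\lambda_t)+|H_t(g-g_t^*)|^2.$$
Let $e_t^2$ be this quantity at $g=\bar g_t$, with $\bar g_0=0$. Then $e_0^2\le Cw_j$. Since $\lambda_t$ decreases,
$$|H_t(\bar g_{t-1}-g_t^*)|\le e_{t-1},\qquad|H_t\bar u_t|\le e_t+e_{t-1}.$$

By independence, $\bar u_t=R_t\bar y_t$ and $\bar y_t=H_t^2(g^*_t-\bar g_{t-1})+d_t$, where $d_t$ collects the errors (1.2). By (1.1),
$$|H_t^{-1}d_t|\le Cp^t\sqrt{w_j}+C\sum_{i=1}^{t-1}p^{t-i+1}(e_i+e_{i-1}).$$
Moreover
$$\bar g_t-g^*_t=(\mathrm{Id}-R_tH_t^2)(\bar g_{t-1}-g_t^*)+R_td_t .$$
Hence (1.6) gives
$$e_t\le C'\sqrt{w_j}\,q^t+C_1\sum_{i=0}^{t-1}p^{t-i}e_i,$$
with $C_1$ independent of $c_0$, $q$ and $\Lambda$. Choose $c_0$ so that $C_1c_0/(1-c_0)\le1/2$. Induction then bounds $e_t/(\sqrt{w_j}q^t)$ by a constant. Thus, on block $j$,
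$$e_t+|H_t\bar u_t|+|H_t^{-1}\bar y_t|\le C'\sqrt{w_j}\,q^t.\tag{2.5}$$
Summing squares over the blocks gives the first two bounds in (2.2). The third follows from (2.5) and (1.1), because each $x$ belongs to one block only.

b) Let $\hat G_{ti}$ be the matrix $\hat G(p^{t-i+1})$ in (2.1), and $G_{ti}$ its mean. The noise entering at step $t$ consists of
$$\begin{aligned}z_{t0}&=\hat R_t\big(\hat b(p^t)-b(p^t)\big),\\ z_{ti}&=-\hat R_t(\hat G_{ti}-G_{ti})\bar u_i\qquad(1\le i<t),\\ z_{tt}&=(\hat R_t-R_t)\bar y_t .\end{aligned}$$
Subtracting the means in (2.1) gives the required decomposition, with $\xi_{ti}=0$ for $i>t$ and
$$\xi_{ti}=z_{ti}-\sum_{l=1}^{t-1}\hat R_t(\hat G_{tl}+\lambda_t)\xi_{li}.\tag{2.6}$$

By Lemma 1.2 and (1.5), there are $\Gamma_t$ such that, for $l<t$,
$$[H_t\hat R_tH_t]\le\Gamma_t,\qquad\big[H_t^{-1}(\hat G_{tl}+\lambda_t)H_l^{-1}\big]\le\Gamma_t\,p^{-\kappa_0(t-l)/2}.$$
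If $t$ is not late, we may take $\Gamma_t=C$, because $m\lambda_t\ge p^{-\kappa_0}$. If $t$ is late, we may take $\Gamma_t=C'C^{\ell_t}\log n$. Consequently
$$\prod_t(1+\Gamma_t^2)\le C^{T+\sum\ell_t}(C'\log n)^{O(\log\log n)}\lesssim1 .$$

The matrices in (2.6) are independent of the vectors they multiply. Applying (1.4) and iterating, we get
$$\sigma(H_t\xi_{ti})\lesssim\sum_{l=\max(i,1)}^{t}q^{-\kappa_0(t-l)/2}\,\sigma(H_lz_{li}),$$
and the same with $v$ in place of $\sigma$. Since $\kappa_0<\kappa$ and $\lambda_l\ge\lambda_t$, it suffices to prove (2.3) and (2.4) with $z_{ti}$ in place of $\xi_{ti}$.

For $z_{t0}$ this follows from (1.3).

For $1\le i<t$, apply (1.3) with $g=\bar u_i$. By (1.1) and (2.2), the matrix
$$\int\bar u_i(x)^2H_t^{-1}\Phi\Phi^TH_t^{-1}d\mu$$
has norm at most $C'B_i$ and trace at most $C'q^{2i}/\lambda_t$. This gives both bounds.

Finally, $z_{tt}=0$ unless $t$ is late, and then $n\lambda_t\lesssim1$. By (2.5), $v(H_tz_{tt})^2\lesssim q^{2t}$. The blocks of $H_tz_{tt}$ are centred and independent, so its covariance is block diagonal. The $j$-th block has trace $\lesssim w_jq^{2t}$. Therefore
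$$\sigma(H_tz_{tt})^2\lesssim wq^{2t}=B_t\lambda_t\lesssim B_t/n.\qquad∎$$

## 3. ESTIMATION OF THE INFORMATION

Run (2.1) a second time with new batches, obtaining $u_1',\dots,u_T'$. Both runs together need at most $2+4\zeta\log n$ batches, which are available for small $\zeta$.

Put $\eta_t=\varepsilon(2q)^{1-t}$, so that $\varepsilon\le\eta_t\le1$. From the final sample form
$$\hat Q=\sum_{t=1}^T(u_t+u'_t)^T\hat b(\eta_t)-\sum_{t,l=1}^Tu_t^T\hat G(p^{2T-t-l})u'_l .\tag{3.1}$$

**THEOREM 3.1.** Assume (A), (B), (H). For every $\delta>0$, the constant $\zeta$ can be chosen so that the truncated estimator (3.1) has unconditional risk
$$E|\hat Q-Q|\le C'\varepsilon+C'n^\delta\Big(\frac{\varepsilon^{-\kappa}D}{n^2}+\frac w{n\tau}\big(\varepsilon^2+\varepsilon^{1/\nu-\kappa_0}\big)\Big)^{1/2}.\tag{3.2}$$

**PROOF.** Let $\Delta^2$ be the expression under the root in (3.2) plus $\varepsilon^{\delta_0-\kappa}/n$, where $\delta_0=\min\{(\kappa-\kappa_0)/4,1/2\}$. The added term is at most $\varepsilon^2n^{-\rho\delta_0}$.

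Let $Y_t$ be the variable $Y_h$ belonging to $\hat b(\eta_t)$, and put $Y=\sum_t2^{1-t}Y_t\ge1$. Since $n\eta_t^{2+\kappa}\ge1$, the unconditional mean of $Y$ is bounded. It therefore suffices to split $\hat Q-Q$, on the pilot event, into terms bounded in $L^2$ by $C'\varepsilon Y$ in total and at most $CT^4$ terms of $L^2$ norm $\lesssim\Delta Y$.

*A common bound.* Define
$$O_0=\frac{q^{-\kappa T}}n,\qquad V_0=DO_0,$$
$$O_i=q^{-\kappa_0(T-i)}\frac{B_i}n,\qquad V_i=q^{-\kappa_0(T-i)}q^{2i}\qquad(i\ge1).$$
Theorem 2.1 gives, for $0\le i\le t$,
$$\sigma(H_t\xi_{ti})^2\lesssim q^{\kappa_0(T-t)}O_i,\qquad v(H_t\xi_{ti})^2\lesssim q^{\kappa_0(T-t)}V_i.\tag{3.3}$$
We claim that
$$O_iV_j\le C'\Delta^2\qquad(0\le i\le j\le T).\tag{3.4}$$
Indeed, $O_0V_0\le C'\varepsilon^{-\kappa}D/n^2$, and $O_0V_j\le C'\varepsilon^{-(\kappa+\kappa_0)/2}/n$ for $j\ge1$. For $1\le i\le j$,
$$O_iV_j\le O_iV_i=\frac{w\,q^{4i-2\kappa_0(T-i)}}{n\lambda_i}.$$
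The last expression is geometric in $i$. At $i=0$ it is at most $C'w\varepsilon^{1/\nu-\kappa_0}/(n\tau)$, and at $i=T$ it is at most $w\varepsilon^2/(n\tau)$. This proves (3.4).

*The bias.* Write $G^{tl}=G(p^{2T-t-l})$. The mean of $\hat Q$ given both runs is
$$\Psi(u,u')=\sum_t(u_t+u_t')^Tb(\eta_t)-\sum_{t,l}u_t^TG^{tl}u'_l .$$
We have $2\bar g_T^Tb-\bar g_T^TG\bar g_T=Q-\|s-\bar g_T\|_\mu^2$. So (1.2) and (2.2) give
$$|\Psi(\bar u,\bar u)-Q|\le C'\Big(\varepsilon+\sum_tq^t\eta_tY_t+\sum_{t,l}p^{2T-t-l}q^{t+l}\Big)\le C'\varepsilon Y .$$

*The noise of the two runs.* With $\tilde u_t=u_t-\bar u_t$ and $\tilde u'_t=u'_t-\bar u_t$,
$$\Psi(u,u')-\Psi(\bar u,\bar u)=\sum_t(\tilde u_t+\tilde u_t')^T\omega_t-\sum_{t,l}\tilde u_t^TG^{tl}\tilde u'_l,$$
where $\omega_t=b(\eta_t)-\sum_lG^{tl}\bar u_l$. By (1.1), (1.2) and (2.2),
$$|H_t^{-1}\omega_t|\le\|s-\bar g_T\|_\mu+C\eta_tY_t+C'\sum_lp^{2T-t-l}q^l\le C'\sqrt\varepsilon\,Y .$$
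Since $\varepsilon\le C'V_T$, it follows that
$$E(\xi_{ti}^T\omega_t)^2\lesssim O_iV_TY^2\lesssim\Delta^2Y^2 .$$
Also $\|H_t^{-1}G^{tl}H_l^{-1}\|\le C$. For $i\le j$, the independence of the runs gives
$$E(\xi_{ti}^TG^{tl}\xi'_{lj})^2\le C\sigma(H_t\xi_{ti})^2\,v(H_l\xi'_{lj})^2\lesssim O_iV_j\lesssim\Delta^2 .$$
For $i>j$, exchange the roles of the runs.

*The noise of the final matrices.* By (1.3),
$$E\big(u_t^T(\hat G(p^{2T-t-l})-G^{tl})u'_l\big)^2\lesssim\frac{q^{-\kappa_0(2T-t-l)}}n\int E\,u_t(x)^2\;E\,u'_l(x)^2\,d\mu.\tag{3.5}$$
Split $u_t$ into the pieces $\xi_{ti}$ and $\bar u_t$, assigning to the last one the index $i=t$. By (1.1), (2.2) and (3.3), a piece $f$ of index $i$ satisfies
$$\sup_xEf(x)^2\lesssim n\,q^{\kappa_0(T-t)}O_i,\qquad\int Ef(x)^2d\mu\lesssim q^{\kappa_0(T-t)}V_i .$$
Split $u'_l$ likewise. For each pair of pieces, use the first bound on the one of smaller index and the second bound on the other. The powers of $q$ and $n$ in (3.5) cancel, and (3.4) shows that (3.5) is $\lesssim\Delta^2$.

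*The noise of the final vectors.* By (1.3), a piece $f$ of $u_t$ or $u_t'$ satisfies
$$E\big(f^T(\hat b(\eta_t)-b(\eta_t))\big)^2\le C\eta_t^{-\kappa}\,v(H_tf)^2/n.\tag{3.6}$$
For $f=\bar u_t$, the square roots of these bounds sum to at most
$$C'\varepsilon^{-\kappa/2}n^{-1/2}\sum_tq^t\le C'\varepsilon .$$

For the other pieces use $\eta_t^{-\kappa}\lesssim\varepsilon^{-\kappa}q^{\kappa t}$. If $f=\xi_{t0}$, then (3.6) is $\lesssim\varepsilon^{-\kappa}D/n^2$ by (2.3). If $f=\xi_{ti}$ with $i\ge1$, then by (2.4) it is
$$\lesssim\frac{\varepsilon^{-\kappa}}n\cdot\frac{q^{(\kappa-\kappa_0)t}}{n\lambda_t}.$$
For $t\ge T/2$ we have $q^{(\kappa-\kappa_0)t}\le\varepsilon^{\delta_0}$. For $t<T/2$ we have $\lambda_t\ge\tau\varepsilon^{-1/2}$, so that $1/(n\lambda_t)\lesssim\varepsilon^{\delta_0}$. In both cases (3.6) is $\lesssim\Delta^2$.

This accounts for all of $\hat Q-Q$. Averaging over the pilot samples gives $E|\hat Q-Q|\le C'\varepsilon+C'n^{C\zeta}\Delta$. Taking $C\zeta\le\min\{\delta,\rho\delta_0/2\}$ proves (3.2). ∎

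**COROLLARY 3.1.** Assume (A) and (B), and let $X$ take values in $\{1,\dots,S\}$. There is an estimator with
$$E|\hat Q-Q|\le C\Big(n^{-\rho}+\frac S{n\log n}\Big),$$
where $C$ does not depend on $S$.

**PROOF.** We may suppose $S\le n\log n$. Apply Lemma 1.3 to the partition into single letters. Let $\Phi$ be the vector of indicators of the resulting blocks, so that $D\le2S$. Put
$$\varepsilon=\max\Big\{n^{-\rho},\frac S{n\log n}\Big\},\qquad\tau=\frac\varepsilon S,\qquad\nu=1,\qquad w_j=\mu(\mathcal X_j)+\frac1S .$$
The score is bounded and constant on each block, so $A_j(\lambda)\le C\lambda$. Thus (H) holds with $w=C(\log n)^2/S$. The two terms under the root in (3.2) are at most
$$\frac{C\varepsilon^{1-\kappa}\log n}n\le C\varepsilon^2n^{-\rho}\log n$$
and
$$\frac{C\varepsilon^{-\kappa_0}(\log n)^2}n\le C\varepsilon^2n^{-\rho(\kappa-\kappa_0)}(\log n)^2 .$$
A small $\delta$ gives the result. ∎

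**COROLLARY 3.2.** Assume (A) and (B). Let $X\in[0,1]^d$ and $\|s\|_\alpha\le C$ for some $\alpha>0$, and put $\gamma=2\alpha/d$. If $\gamma\ne\rho$, there is an estimator with
$$E|\hat Q-Q|\le C\big(n^{-\rho}+(n\log n)^{-\gamma}\big).$$
If $\gamma=\rho$, then for each $\delta>0$ there is one with risk $O(n^{-\rho+\delta})$.

**PROOF.** Take $\nu=1/(2+\kappa_0)$, so that $\rho<\nu<1/2$. If $\gamma\ge\nu$, lower $\alpha$ until $\rho<\gamma<\nu$. This leaves the order of the asserted bound unchanged, so we may assume $\gamma<\nu$. Put
$$\varepsilon=\max\{n^{-\rho},(n\log n)^{-\gamma}\},\qquad\tau=\varepsilon^{1/\gamma},\qquad a=\tfrac12(1-\gamma)(1-\gamma/\nu).$$
Let $l_0$ and $J$ be the largest integers with $2^{l_0d}\le\tau^{-a}$ and $2^{Jd}\le1/\tau$. Apply Lemma 1.3 to the $N=2^{l_0d}$ dyadic cubes of level $l_0$, and put $w_j=\mu(\mathcal X_j)+1/N$. We may then take $w\le Cn^{-c}$.

The dictionary is as follows. For each block and each dyadic subcube of its cube, of level $l_0\le l\le J$, take the monomials of degree less than $\alpha$ in the rescaled coordinates of the subcube. Restrict them to the subcube and the block, and multiply them by $c/(J-l+1)$. Then $|\Phi|\le1$ and $D\le C/\tau$.

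We verify (H). If $\lambda\ge\tau^{1-\gamma/\nu}$, then $\varepsilon(\lambda/\tau)^\nu\ge1$, and $g=0$ suffices.

Otherwise let $i$ be the largest integer with $2^{id}\le1/\lambda$, so that $l_0\le i\le J$. The piecewise Taylor approximation of $s$ at level $i$ has error at most $C2^{-i\alpha}$. Write it as the approximation at level $l_0$, whose coefficients are bounded, plus the successive differences, whose coefficients at level $l$ are $O(2^{-l\alpha})$. A block has $2^{ld}/N$ subcubes of level $l$. Hence
$$\begin{aligned}A_j(\lambda)&\le Cw_j\Big(2^{-2i\alpha}+\lambda NJ^2+\lambda\sum_{l\le i}2^{ld(1-\gamma)}(J-l+1)^2\Big)\\&\le Cw_j\lambda^\gamma\big(1+\log(\lambda/\tau)\big)^2\le Cw_j\,\varepsilon\,(\lambda/\tau)^\nu .\end{aligned}$$
Here we used $\lambda^{1-\gamma}NJ^2\le\tau^aJ^2\le C$ and $\gamma<\nu$.

Since $1/\nu-\kappa_0=2$, the second term under the root in (3.2) is at most $C\varepsilon^2n^{-c}\log n$. The first is at most
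$$C\varepsilon^2\cdot\frac{\varepsilon^{-1/\rho}}n\cdot\frac{\varepsilon^{-1/\gamma}}n .$$
These two fractions are bounded by $1$ and $\log n$ respectively. If $\gamma<\rho$, the first is $O(n^{-c})$. If $\gamma>\rho$, the second is. Both assertions now follow from Theorem 3.1. ∎

**NOTE.** Suppose $f(x\mid\theta)$ is a Lebesgue density on the cube, bounded below and jointly $\beta$-Hölder. Then Corollary 3.2 applies with $\alpha=\beta-1$. Under (A), it gives the rate $n^{-\rho}$ whenever $d<4\beta+2k$. This includes Winzer's dimensions $d=k=1$ for every $\beta>1$.

## 4. THE MINIMAX RATES

Let $\mathcal D_S$ be the class of models on $\{1,\dots,S\}$ satisfying (A) and (B). Let $\mathcal H_{\alpha,d}$ be the class of models on $[0,1]^d$ satisfying (A) and (B) in which every component of the score has $\|\cdot\|_\alpha\le L$. In both classes $\mu$ is arbitrary. For a class $\mathcal F$ put
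$$\mathcal R_n(\mathcal F)=\inf_{\hat I}\sup_{\mathcal F}E\|\hat I-I\| .$$

**THEOREM 4.1.** Let $k\ge1$, $\beta>1$, $L\ge2^k$ and $\rho=(\beta-1)/(2\beta+k)$. For all sufficiently large $n$:

a) Uniformly in $S\ge2$, with constants depending only on $k,\beta,L$,
$$\mathcal R_n(\mathcal D_S)\asymp\min\Big\{1,\ n^{-\rho}+\frac S{n\log n}\Big\}.$$

b) For $\alpha>0$ and $d\ge1$ with $2\alpha/d\ne\rho$, with constants depending also on $\alpha,d$,
$$\mathcal R_n(\mathcal H_{\alpha,d})\asymp n^{-\rho}+(n\log n)^{-2\alpha/d}.$$
If $2\alpha/d=\rho$, then $cn^{-\rho}\le\mathcal R_n(\mathcal H_{\alpha,d})\le n^{-\rho+o(1)}$.

The lower bounds hold even when the prior is known to be uniform on $U$.

The second term in each lower bound comes from the following lemma, where $\theta^{(1)}$ denotes the first coordinate of $\theta$.

**LEMMA 4.1.** Let $\sqrt n/3\le N\le n\log n$ and $0<a\le1/2$, and let $\theta$ have any given law on $U$. On the alphabet $\{0\}\cup(\{1,\dots,N\}\times\{+,-\})$ consider all families
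$$P_\theta(0)=p_0,\qquad P_\theta(j,\pm)=\tfrac12p_j\big(1\pm az_j\theta^{(1)}\big),$$
where $(p_j)$ is a probability vector and $z_j\in\{-1,0,1\}$. For large $n$, the minimax risk for $I_{11}=a^2\sum_{j\ge1}p_jz_j^2$ is at least $ca^2N/(n\log n)$.

**PROOF.** Put $\ell=\lceil3\log_2n\rceil$ and $b_0=\ell/12$. Let $x_1,\dots,x_\ell$ be the extremal points of $\mathsf T_{\ell-1}$, carried to the interval $[b_0/\ell^2,b_0]$. Lagrange interpolation gives numbers $c_i$ with $F(0)=\sum c_iF(x_i)$ for all polynomials $F$ of degree less than $\ell$. Their signs alternate, so
$$\sum_i|c_i|=\mathsf T_{\ell-1}\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\le\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell-1}\le8 .$$

Put $\Delta_0=b_0/(8\ell^2)=1/(96\ell)$. Let $\chi$ be the signed measure with mass $\Delta_0c_i/x_i$ at $x_i$. Its total variation is at most $1$, and
$$\int x\,d\chi=\Delta_0,\qquad\int x\,d|\chi|\le8\Delta_0,\qquad\int x^i\,d\chi=0\quad(2\le i\le\ell).\tag{4.1}$$

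*Two priors on the family.* Draw $m_1,\dots,m_N$ independently from $|\chi|$, with the missing mass placed at $0$. Set
$$Z=2n+\sum_jm_j,\qquad p_j=m_j/Z,\qquad p_0=2n/Z .$$
Under the first prior, $z_j$ is an independent fair sign if $\chi(\{m_j\})>0$, and zero otherwise. Under the second, it is an independent fair sign if $\chi(\{m_j\})<0$, and zero otherwise.

Under both priors $EZ$ is the same number in $[2n,3n]$. The variances of $Z$ and of $\sum m_jz_j^2$ are at most $8Nb_0\Delta_0\le N$. The two means of $\sum m_jz_j^2$ differ by $N\Delta_0$. Since $\sqrt N=o(N\Delta_0)$, Chebyshev's inequality shows that $I_{11}$ concentrates, to within $o(g)$ in probability, at two values separated by
$$g=a^2N\Delta_0/EZ\ge ca^2N/(n\log n).$$

*The priors cannot be distinguished.* Give the statistician a Poisson number of observations with mean $Z$. With probability tending to one there are at least $n$ of them. The observations of the letter $0$ and those of the $N$ pairs of letters are independent, and the former have the same law under both priors.

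Consider one pair. Take as reference measure for a point the law of $\theta$ times a fair sign, and put $y=\pm a\theta^{(1)}$. Given $(m_j,z_j)$, a sequence of $i$ points has density
$$\frac{\exp(-m_j)\,m_j^i}{i!}\prod_{l=1}^i(1+z_jy_l).$$
The difference of the two mixture densities is therefore
$$\frac1{i!}\int\exp(-x)\,x^i\,d\chi(x)\cdot\Big(\frac12\prod_l(1+y_l)+\frac12\prod_l(1-y_l)-1\Big).$$
The last factor vanishes for $i\le1$, and it always has $L^1$ norm at most $2$. For $i\ge2$, expand the exponential and use (4.1). The $L^1$ distance for one pair is then at most
$$2\sum_{i>\ell}\frac{(2b_0)^i}{i!}\le2\sum_{i>\ell}2^{-i}\le2n^{-3}.$$
Hence the distance between the two complete mixtures tends to zero.

An estimator with maximal risk below $g/20$, applied to the first $n$ observations, would err by more than $g/4$ with probability at most $1/5$. It would yield a test between the priors with total error at most $2/5+o(1)$, which is impossible. ∎

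**PROOF (of Theorem 4.1).** The upper bounds follow from Corollaries 3.1 and 3.2, polarization, and the boundedness of $I$.

For the term $n^{-\rho}$, let $\mu$ be uniform on two letters and $f=\pm1$, or let $\mu$ be uniform on the cube and $f(x)=2x_1-1$. Take a smooth $\psi$ supported in $U$ with $\psi(0)=0$ and $\nabla\psi(0)=(1,0,\dots,0)$. With $h=n^{-1/(2\beta+k)}$, compare
$$r_\iota(x,\theta)=1+f(x)\Big(\tfrac14\theta^{(1)}+\iota\,c\,h^\beta\psi(\theta/h)\Big),\qquad\iota=0,1 .$$
For small $c$ both models belong to the class in question. The Kullback–Leibler divergence between the two samples is at most $Cc^2nh^{2\beta+k}=Cc^2$. The values of $I_{11}$ differ by at least a constant times $h^{\beta-1}=n^{-\rho}$. Le Cam's two-point argument gives the bound.

For the second term in a), we may suppose $S\ge\sqrt n$, since otherwise it is smaller than $n^{-\rho}$. Apply Lemma 4.1 with $a=1/2$ and $N=\lfloor\min\{(S-1)/2,\,n\log n\}\rfloor$.

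For the second term in b), take $N=\lfloor n\log n\rfloor$. Place the $2N+1$ letters at points of the cube at mutual distances at least $cN^{-1/d}$. Let $a=c'N^{-\alpha/d}$ with $c'$ small. Smooth bumps with disjoint supports extend the values $0$ and $\pm az_j$ to a function $s$ with $\|s\|_\alpha\le1/2$. The models $r=1+\theta^{(1)}s(x)$ belong to $\mathcal H_{\alpha,d}$, and Lemma 4.1 gives the lower bound $c(n\log n)^{-2\alpha/d}$. ∎

**REMARK 1.** Suppose an estimator uses only the pairs with $\theta_i\in h_nU$, where $h_n\to0$. Enlarging $h_n$ if necessary, we may assume $nh_n^k\to\infty$. Under the uniform prior, the estimator sees at most $n'=\lceil2nh_n^k\rceil$ pairs, with probability tending to one.

The testing argument of Lemma 4.1, with $\theta$ uniform on $h_nU$, then bounds its maximal risk on $\mathcal H_{\alpha,d}$ below by $c(n'\log n')^{-2\alpha/d}$. When $2\alpha/d<\rho$, this exceeds the minimax risk by a factor tending to infinity. This proves statement c) of the Introduction.

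**REMARK 2.** In Lemma 4.1 take $N\ge2n$, $a=1/2$, $p_j=1/N$ and independent fair signs $z_j$. At least half of the pairs are never observed, so the score cannot be estimated consistently in $L^2(\mu)$. Thus, on $\mathcal D_S$ with $4n<S=o(n\log n)$, the information can be estimated uniformly consistently although the score cannot.
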